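# Data-Driven Min-Max MPC for Linear Systems: A Short Proof of the Closed-Loop Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers computed from noisy data must cope with both model uncertainty and disturbances. Xie, Berberich and Allgöwer proposed such a controller for unknown linear systems, based on a semidefinite program (SDP) and a dual-mode switching rule. We give a short, self-contained proof of their theorem on recursive feasibility, robust stability and constraint satisfaction. The assumptions are theirs: the noise is bounded, the SDP is strictly feasible at the initial state, its initial value is at least the switching threshold, and the minimizers used by the controller exist. The proof evaluates the main matrix inequality at a single vector and then runs one induction that covers both modes. It also shows that the switch occurs in finite time, which is needed for the invariant set in the theorem to be defined.

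## 1 Introduction

Noisy measurements rarely determine a linear system uniquely. They do confine it to a set described by quadratic matrix inequalities, and one can design a controller for the whole set [2–4]. Min-max model predictive control (MPC) adds constraints to this picture. In the scheme of Kothare, Balakrishnan and Morari [5], linear matrix inequalities (LMIs) are solved at every step for a feedback gain and an invariant ellipsoid containing the current state.

Xie, Berberich and Allgöwer [1] combined these ideas for systems with process noise. Their main result [1, Theorem 2] states that a dual-mode controller stays feasible, satisfies the constraints and stabilizes a robust positive invariant (RPI) set. Its proof first obtains a dissipation inequality through seven Schur complement steps and the Woodbury identity. It then treats states inside and outside the RPI set separately, once for stability and again for the constraints.

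In this paper, we prove that theorem for the same controller and with the same constants. As in [1], we assume bounded noise, strict initial feasibility, an initial value at or above the switching threshold, and the existence of minimizers. The proof is simpler in two ways.

- The dissipation inequality is read off from the value of the main LMI at one explicit vector. The bounds on the Lyapunov matrix are special cases of it.
- One induction gives feasibility, the Lyapunov estimate and constraint satisfaction in both modes. It never asks whether the state lies in the RPI set.

We also prove that the controller does switch to its second mode. The RPI set of [1] is defined by the solution stored at the switch, but finite switching time is not shown there.

The closest earlier work is [1] and its conference version [6], which has no online noise. Later papers treat time-varying systems [7], nonlinear systems [8] and integral quadratic constraints [9]. For the corresponding steps, they use repeated Schur complements or refer back to earlier proofs. We know of no shorter proof of [1, Theorem 2] than the one below.

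Several ingredients are borrowed. The controller and the inequalities (9) and (10) are due to [1], and reusing the previous solution as a candidate goes back to [5]. Forcing a switch through a fixed decrease is the dual-mode argument of [10]. Comparison with the initial Lyapunov matrix appears in [6]. Completing squares and rescaling homogeneous LMIs are standard tools [11], and invariance of ellipsoids above the noise level is known as quadratic boundedness [12]. Our contribution is the direct derivation in Theorem 1 and the unified argument for Theorem 2.

Section 2 fixes the setting. Section 3 recalls the controller and gives the proof. Section 4 transfers it to the adaptive scheme of [1], and Section 5 concludes. Since the controller is unchanged, we refer to [1] for simulations.

*Notation:* We write $\|x\|_P^2=x^\top Px$ for $P\succeq0$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Euclidean. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$, and $\operatorname{col}(\cdot)$ stacks its arguments vertically.

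## 2 Preliminaries

### 2.1 Problem Setup

The plant is

$$x_{t+1}=A_sx_t+B_su_t+\omega_t, \tag{1}$$

with $x_t,\omega_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and unknown matrices $A_s,B_s$. A recorded trajectory $x_0^f,\dots,x_{T_f}^f$ with inputs $u_0^f,\dots,u_{T_f-1}^f$ is given.

**Assumption 1.** A matrix $G\succ0$ is known such that every noise sample, recorded or online, satisfies $\|\omega\|_G\le1$.

The stage cost is $l(u,x)=\|u\|_R^2+\|x\|_Q^2$ with $R,Q\succ0$. For given $S_u\succ0$ and $S_x\succeq0$, the constraints are

$$\|u_t\|_{S_u}\le1,\qquad \|x_t\|_{S_x}\le1\qquad\text{for all }t\ge0. \tag{2}$$

Put $q=\lambda_{\min}(Q)$ and $g=\lambda_{\min}(G)$. Fix a constant $c>q$ and define

$$\alpha=1-\frac qc\in(0,1),\qquad \rho=\frac{c^2}{qg}.$$

Assumption 1 then gives $c\|\omega\|^2\le c/g=(1-\alpha)\rho$.

### 2.2 Data-driven Parameterization

Let $\mathcal C_f$ be the set of pairs $(A,B)$ whose residuals $r_i=x_{i+1}^f-Ax_i^f-Bu_i^f$ all satisfy $\|r_i\|_G\le1$. It contains $(A_s,B_s)$. With $d_i=\operatorname{col}(x_{i+1}^f,-x_i^f,-u_i^f)$ and multipliers $\tau_i\ge0$, define, as in [1,3,4],

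$$\Pi_f(\tau)=\sum_{i=0}^{T_f-1}\tau_i\Big(\operatorname{diag}(G^{-1},0,0)-d_id_i^\top\Big). \tag{3}$$

We need only one property of this matrix. For $(A,B)\in\mathcal C_f$, $y\in\mathbb R^n$ and $\eta=\operatorname{col}(y,A^\top y,B^\top y)$, the Cauchy–Schwarz inequality gives

$$\eta^\top\Pi_f(\tau)\eta=\sum_i\tau_i\Big(\|y\|_{G^{-1}}^2-(y^\top r_i)^2\Big)\ge0. \tag{4}$$

## 3 Data-driven Min-Max MPC

### 3.1 Data-driven Min-Max MPC Problem

At a state $x$, the scheme of [1] aims to make the worst-case cost

$$\sup_{(A,B)\in\mathcal C_f}\ \sum_{k=0}^\infty l(\bar u_k,\bar x_k),\qquad \bar x_0=x,\quad \bar x_{k+1}=A\bar x_k+B\bar u_k, \tag{5}$$

small while respecting (2). It restricts the inputs to $\bar u_k=F\bar x_k$ and minimizes an upper bound $\gamma$ on (5).

### 3.2 Reformulation based on LMIs

Factor $R=M_R^\top M_R$, $Q=M_Q^\top M_Q$ and $S_x=M_x^\top M_x$, and put $\Phi=\operatorname{col}(M_RL,M_QH)$. The SDP at the state $x$ is

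$$\gamma^\star(x)=\inf\ \gamma\quad\text{over }\gamma>0,\ H\succ0,\ L\in\mathbb R^{m\times n},\ \tau\ge0 \tag{6a}$$

subject to

$$\begin{bmatrix}1&x^\top\\x&H\end{bmatrix}\succeq0, \tag{6b}$$

$$\mathcal M:=\begin{bmatrix}\operatorname{diag}(-H+\frac\gamma cI,0,0)+\Pi_f(\tau)&\operatorname{col}(0,H,L)&0\\ \operatorname{col}(0,H,L)^\top&-H&\Phi^\top\\0&\Phi&-\gamma I\end{bmatrix}\preceq0, \tag{6c}$$

$$\begin{bmatrix}H&L^\top\\L&S_u^{-1}\end{bmatrix}\succeq0,\qquad\begin{bmatrix}H&HM_x^\top\\M_xH&I\end{bmatrix}\succeq0. \tag{6d}$$

This is problem (7) of [1], with two conventions. First, the last LMI is written so that $S_x$ may be singular. It is equivalent to the one in [1] when $S_x\succ0$.

Second, [1] prints (6c) as $\mathcal M\prec0$. That problem never has a minimizer: $\gamma$ occurs in no other LMI, so it can always be lowered slightly. We therefore take minimizers with $\mathcal M\preceq0$ and call a point *strict* if $\mathcal M\prec0$. The proofs also hold verbatim with $\prec$ throughout, and Remark 3 covers solvers that return strict, nearly optimal points.

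For a tuple $(\gamma,H,L,\tau)$ satisfying (6c) and (6d), put $P=\gamma H^{-1}$ and $F=LH^{-1}$. We call $(\gamma,P,F)$ a *design*. This notion does not involve the state. By the Schur complement, a design satisfies (6b), and so is *feasible at $x$*, exactly when

$$\|x\|_P^2\le\gamma. \tag{7}$$

In the same way, (6d) is equivalent to

$$\gamma F^\top S_uF\preceq P,\qquad \gamma S_x\preceq P. \tag{8}$$

The controller applies $u_t=F_tx_t$, where $(\gamma_t,P_t,F_t)$ is the design in use at time $t$.

> **Algorithm 1** (from [1]).
> 1. At $t=0$, use a minimizer of (6) at $x_0$.
> 2. At $t=1,2,\dots$, use a minimizer of (6) at $x_t$, as long as $\gamma^\star(x_t)>\rho$.
> 3. At the first time $T\ge1$ with $\gamma^\star(x_T)\le\rho$, stop optimizing. Keep the design of time $T-1$ for all $t\ge T$, and write $\tilde P=P_{T-1}$ and $\tilde F=F_{T-1}$.

We set $T=\infty$ if step 3 is never reached. The next assumption is implicit in [1].

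**Assumption 2.** Whenever step 1 or 2 calls for a minimizer of a feasible problem, one exists.

The following theorem contains everything we need from (6c).

**Theorem 1.** Let $(\gamma,P,F)$ be a design and $(A,B)\in\mathcal C_f$. For $x,\omega\in\mathbb R^n$, put $u=Fx$ and $x^+=Ax+Bu+\omega$. Then

$$\|x^+\|_P^2\le\|x\|_P^2-l(u,x)+c\|\omega\|^2. \tag{9}$$

Moreover, $Q\preceq P\preceq cI$, and $P\prec cI$ if the design is strict. If $\|\omega\|_G\le1$, then

$$\|x^+\|_P^2\le\alpha\|x\|_P^2+(1-\alpha)\rho. \tag{10}$$

**Proof.** Put

$$y=Px^+,\quad \eta=\operatorname{col}(y,A^\top y,B^\top y),\quad z=\operatorname{col}(M_Ru,M_Qx),\quad \xi=\operatorname{col}(\eta,Px,z).$$

Then $Hy=\gamma x^+$, $HPx=\gamma x$, $LPx=\gamma u$ and $\Phi Px=\gamma z$. Multiplying out block by block, and using $y^\top x^+=\|x^+\|_P^2$ and $\|z\|^2=l(u,x)$, we get

$$\begin{aligned}
\frac{\xi^\top\mathcal M\xi-\eta^\top\Pi_f(\tau)\eta}{\gamma}
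&=-\|x^+\|_P^2+\frac{\|y\|^2}{c}+2y^\top(x^+-\omega)-\|x\|_P^2+2\|z\|^2-\|z\|^2\\
&=\|x^+\|_P^2-\|x\|_P^2+l(u,x)-c\|\omega\|^2+\frac{\|y-c\omega\|^2}{c}.
\end{aligned}$$

The left side is nonpositive by (6c) and (4). This proves (9).

Taking $\omega=0$ in (9) gives $Q\preceq P$, and taking $x=0$ gives $P\preceq cI$. If $\mathcal M\prec0$, the latter is strict, because $x=0$ and $\omega\ne0$ give $\xi\neq0$. Finally, (10) follows from (9), since $l(u,x)\ge q\|x\|^2\ge(q/c)\|x\|_P^2$ and $c\|\omega\|^2\le(1-\alpha)\rho$. ∎

**Remark 1.** Summing (9) with $\omega=0$ bounds (5) by $\|x\|_P^2$, which is at most $\gamma$ under (6b). This recovers [1, Theorem 1], since (6d) was not used.

### 3.3 Closed-loop Guarantees

We now prove [1, Theorem 2]. There, "robustly stabilized" means that the set is invariant and attracts the state exponentially. Item ii) spells this out in terms of $V_t=\|x_t\|_{P_t}^2$.

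**Theorem 2.** Suppose that Assumptions 1 and 2 hold, that (6) has a strict feasible point at $x_0$, and that $\gamma^\star(x_0)\ge\rho$. Apply Algorithm 1 to $x_{t+1}=Ax_t+Bu_t+\omega_t$ with any $(A,B)\in\mathcal C_f$. Then $T$ is finite, with a bound independent of $(A,B)$ and of the noise. Define

$$\mathcal E_{ROA}=\{x:\|x\|_{P_0}^2\le\gamma_0\},\qquad\mathcal E_{RPI}=\{x:\|x\|_{\tilde P}^2\le\rho\}.$$

Then the following hold.

i) Problem (6) is feasible at every point of $\mathcal E_{ROA}$ and at every closed-loop state $x_t$.

ii) The set $\mathcal E_{RPI}$ is robustly stabilized. It is RPI under the gain $\tilde F$, and $x_t\in\mathcal E_{RPI}$ implies $x_{t+1}\in\mathcal E_{RPI}$ at every $t\ge0$. Furthermore,

$$V_{t+1}-\rho\le\alpha(V_t-\rho)\qquad\text{for }t\ge0, \tag{11}$$

$$\operatorname{dist}(x_t,\mathcal E_{RPI})\le\frac{\gamma_0-\rho}{2\sqrt{q\rho}}\,\alpha^t\qquad\text{for }t\ge T-1. \tag{12}$$

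iii) The constraints (2) hold for all $t\ge0$.

**Proof.** Part I records a scaling property, and Part II is the induction. Part III shows that the switch occurs, and Part IV completes item ii).

**Part I.** Multiply the tuple $(\gamma,H,L,\tau)$ behind a design by $s\in(0,1]$. This leaves $P$ and $F$ unchanged, multiplies $\mathcal M$ by $s$ and preserves (8). So the level $\gamma$ of a design can be lowered at will, and (7) gives

$$\|x\|_P^2\le\gamma\quad\Longrightarrow\quad\gamma^\star(x)\le\|x\|_P^2\qquad\text{for every design.} \tag{13}$$

**Part II.** We show by induction that

$$\max\{V_t,\rho\}\le\gamma_t. \tag{14}$$

At $t=0$ this holds by hypothesis. If it holds at time $t$, then (10) gives

$$\|x_{t+1}\|_{P_t}^2\le\alpha V_t+(1-\alpha)\rho\le\gamma_t,$$

so the current design is feasible at $x_{t+1}$. The algorithm either keeps it or replaces it by a minimizer with $\gamma_{t+1}>\rho$. In the second case, (7) and (13) give $V_{t+1}\le\gamma_{t+1}\le\|x_{t+1}\|_{P_t}^2$. In both cases (14) holds at time $t+1$, and

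$$V_{t+1}\le\|x_{t+1}\|_{P_t}^2,\qquad\gamma_{t+1}\le\gamma_t. \tag{15}$$

Now (11) follows from (15) and (10). Item i) holds because the initial design is feasible on $\mathcal E_{ROA}$ and the current design is feasible at $x_t$. Item iii) holds because, by (8), both $\|u_t\|_{S_u}^2$ and $\|x_t\|_{S_x}^2$ are at most $V_t/\gamma_t\le1$.

**Part III.** For $t<T-1$ we have $\gamma^\star(x_t)=\gamma_t\ge\gamma_{t+1}>\rho$. By (13),

$$\|x_t\|_P^2>\rho\qquad\text{for }t<T-1\text{ and every design with }\gamma\ge\rho. \tag{16}$$

Apply this to a strict design $(\gamma^\circ,P^\circ,F^\circ)$ that is feasible at $x_0$. It has $\gamma^\circ\ge\gamma^\star(x_0)\ge\rho$, and $p:=\lambda_{\max}(P^\circ)<c$ by Theorem 1. Hence $\|x_t\|^2>\rho/p$ for $t<T-1$. For these $t$, (15) and (9) give

$$V_{t+1}\le V_t-\delta,\qquad\delta:=\frac{q\rho}{p}-\frac cg=\frac cg\Big(\frac cp-1\Big)>0.$$

Since $V_0\le\gamma_0$ and $V_t\ge0$, we conclude that $T\le1+\gamma_0/\delta$.

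**Part IV.** By (10), $\mathcal E_{RPI}$ is RPI under $\tilde F$, which is the gain applied from time $T-1$ on. Before that time, the state lies outside $\mathcal E_{RPI}$, by (16) applied to the design of time $T-1$. This proves both invariance claims.

For $t\ge T-1$ we have $V_t=\|x_t\|_{\tilde P}^2$. If $V_t\le\rho$, then (12) is trivial. Otherwise $\sqrt{\rho/V_t}\,x_t\in\mathcal E_{RPI}$, and $\tilde P\succeq qI$ gives

$$\operatorname{dist}(x_t,\mathcal E_{RPI})\le\frac{\sqrt{V_t}-\sqrt\rho}{\sqrt q}\le\frac{V_t-\rho}{2\sqrt{q\rho}}.$$

By (11), $V_t-\rho\le\alpha^t(\gamma_0-\rho)$, and (12) follows. ∎

**Remark 2.** Besides proving $T<\infty$, the argument settles three points in the proof given in [1].

- The first inequality in (15) is attributed there to optimality. The objective is $\gamma$ rather than $\|x\|_P^2$, so the scaling step (13) is needed.
- The value $\|x_t\|_{\tilde P}^2$ is claimed there to be nonincreasing inside $\mathcal E_{RPI}$. This fails for $x_t=0$ and $\omega_t\ne0$, but (10) suffices for invariance.
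- The switching test involves $\gamma^\star(x_T)$, whereas $\mathcal E_{RPI}$ is defined by $P_{T-1}$. The test therefore does not certify $x_T\in\mathcal E_{RPI}$. Our induction does not need this inclusion.

**Remark 3.** Exact minimizers can be dispensed with, in the spirit of suboptimal MPC [13]. Start from any strict design that is feasible at $x_0$ and has $\gamma_0\ge\rho$. At time $t\ge1$, accept any feasible point whose cost is at most $\|x_t\|_{P_{t-1}}^2$, and also at most $\|x_t\|_{P_0}^2$ if $x_t\in\mathcal E_{ROA}$. Use this cost in the switching test, and switch if $x_t=0$. Part I supplies such points, and they can all be taken strict.

Part II is then unchanged. Inequality (16) holds for $P=P_0$ and $1\le t<T-1$, which is enough for Part III to bound $T$. All conclusions of Theorem 2 follow without Assumption 2, except that the implication $x_t\in\mathcal E_{RPI}\Rightarrow x_{t+1}\in\mathcal E_{RPI}$ is obtained only for $t\ge T-1$.

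## 4 Adaptive Data-driven Min-Max MPC

The adaptive scheme of [1] also uses the transitions observed online. At time $t$, it adds to (3) one term for each vector $\operatorname{col}(x_{i+1},-x_i,-u_i)$ with $0\le i<t$, each with its own nonnegative multiplier. It then runs Algorithm 1 with the enlarged SDP.

**Theorem 3.** Under the hypotheses of Theorem 2, its conclusions hold for the adaptive scheme applied to the plant (1), with the implication $x_t\in\mathcal E_{RPI}\Rightarrow x_{t+1}\in\mathcal E_{RPI}$ restricted to $t\ge T-1$.

**Proof.** By Assumption 1, the pair $(A_s,B_s)$ satisfies (4) for the enlarged sum. Hence Theorem 1 applies to every design with this pair. A design remains a design at later times, since the new multipliers can be set to zero. So (13) and (16) hold at time $t$ for all designs available by then. Parts II and III use only the previous design and a design from time $0$, so they are unchanged. Part IV uses a later design only to show that $x_t\notin\mathcal E_{RPI}$ for $t<T-1$, which is not needed here. ∎

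## 5 Conclusion

Under the assumptions of [1], the closed-loop guarantees of data-driven min-max MPC follow from one evaluation of the main LMI and one induction on $\max\{V_t,\rho\}\le\gamma_t$. Strict initial feasibility also bounds the switching time, so the RPI set is well defined. It would be worth examining whether the same test vector shortens the proofs for the system classes in [7–9].

## References

[1] Y. Xie, J. Berberich, F. Allgöwer. Data-driven min-max MPC for linear systems: Robustness and adaptation. arXiv:2404.19096, 2024. We refer to the revised version containing the dual-mode algorithm.

[2] H. J. van Waarde, M. K. Camlibel, M. Mesbahi. From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma. *IEEE Trans. Automatic Control*, 67(1):162–175, 2022.

[3] A. Bisoffi, C. De Persis, P. Tesi. Trade-offs in learning controllers from noisy data. *Systems & Control Letters*, 154:104985, 2021.

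[4] J. Berberich, C. W. Scherer, F. Allgöwer. Combining prior knowledge and data for robust controller design. *IEEE Trans. Automatic Control*, 68(8):4618–4633, 2023.

[5] M. V. Kothare, V. Balakrishnan, M. Morari. Robust constrained model predictive control using linear matrix inequalities. *Automatica*, 32(10):1361–1379, 1996.

[6] Y. Xie, J. Berberich, F. Allgöwer. Data-driven min-max MPC for linear systems. arXiv:2309.17307, 2023.

[7] Y. Xie, J. Berberich, F. Allgöwer. Adaptive data-driven min-max MPC for linear time-varying systems. arXiv:2603.06536, 2026.

[8] Y. Wei, W. Liu, Y. Xie, F. Allgöwer, J. Sun, G. Wang. Data-driven robust MPC for unknown nonlinear systems via set-membership learning. arXiv:2606.24316, 2026.

[9] Y. Xie, J. Berberich, F. Allgöwer. Data-driven min-max MPC with integral quadratic constraints. arXiv:2606.01194, 2026.

[10] H. Michalska, D. Q. Mayne. Robust receding horizon control of constrained nonlinear systems. *IEEE Trans. Automatic Control*, 38(11):1623–1633, 1993.

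[11] S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan. *Linear Matrix Inequalities in System and Control Theory*. SIAM, 1994.

[12] A. Alessandri, M. Baglietto, G. Battistelli. On estimation error bounds for receding-horizon filters using quadratic boundedness. *IEEE Trans. Automatic Control*, 49(8):1350–1355, 2004.

[13] P. O. M. Scokaert, D. Q. Mayne, J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Automatic Control*, 44(3):648–654, 1999.
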